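# Optimal Error of Single Subsampling in Linear Ensemble Kalman Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble Kalman inversion (EKI) with single subsampling, introduced by Hanu, Latz and Schillings, splits the data into $M$ subsets and lets the whole ensemble work on one subset at a time. For regularised linear problems in continuous time with comparable subset Hessians, we determine up to constants the smallest worst-case error that this method can reach with $N$ data loads, for all $N$ and $M$. The error is of order $N^{-1/2}$ for $N\le M/2$, of order $(\log M)/M$ for $N=M$, and of order $M/N^2$ for $N\ge 2M$. The lower bound holds on one well-conditioned problem of dimension $M$, for every order of the subsets, all dwell times and every constant level of variance inflation. The upper bound is attained in expectation, in every dimension and without inflation, by an explicit shuffled schedule. In contrast, Markov switching has root mean square error at least of order $N^{-1/2}$ on the same problem, whatever its learning rate.

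## 1 Introduction

Calibrating a mathematical model often means minimising a regularised data misfit. Ensemble Kalman inversion [10, 13] does so with a system of particles whose empirical covariance takes the place of derivatives. For a linear model, each particle follows a gradient flow preconditioned by this covariance.

When the data do not fit into memory, they have to be processed in parts. Hanu, Latz and Schillings [9] let a Markov process select the data subset that drives the flow. Their convergence results for linear problems require the mean waiting time between switches, called the learning rate, to tend to zero. They do not relate the error to the number of switches. That number matters, because each switch loads new data and interrupts the ODE solver. One experiment in [9] uses about $2\cdot10^5$ switches for six subsets, and others stop decreasing the learning rate because of the cost.

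We ask how far this scheme can be improved by a better index process. We allow any order of the subsets, any dwell times and any final time, and we charge only for the loads.

### 1.1 Literature Overview

The continuous-time analysis of EKI goes back to [13], and Tikhonov regularisation was studied in [6]. The explicit formula for the inverse covariance in the linear case is standard, see [4]. The index process of [9] is taken from Latz [11], and single subsampling was carried over to a nonlinear application in [8]. We know of no earlier lower bound, or optimal schedule, for subsampled EKI in terms of data loads.

The closest results concern discrete stochastic gradient descent. Rajput, Lee and Papailiopoulos [12] reverse every second pass through the data. On quadratic problems with a single shuffle and sufficiently many passes, their error bound is $1/N+M^{3/2}/N^2$ up to logarithms. They also give a lower bound for arbitrary permutations, based on a quantity that every ordering pushes in the same direction. Cha, Lee and Yun [5] prove a sharp lower bound of order $N^{-2}$ for the objective gap under arbitrary permutations. These lower bounds assume complete passes and a constant step size, and they include the error of the Euler steps. They do not transfer to the flow, where we obtain distance $N^{-2}$ for fixed $M$. Shaw and Whalley [14] interpret reversed passes as Strang splitting [16] and obtain a second-order bias with momentum. We take shuffling and reversal from this literature.

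The exponent two recalls the barrier of Sheng [15] and Suzuki [18] for splitting methods with positive coefficients. Beauchard, Busnot Laurent and Marbach [1] trace that barrier to a quadratic obstruction to small-time controllability [17, 2, 7], in which one coordinate drifts by the square of a primitive of the control. Our example is built on this idea. The cited results concern small steps or small times. Here we need an estimate for all times that includes the evolving covariance and is sharp in $M$.

### 1.2 Contributions and outline

Our contributions, all for single subsampling and linear problems, are the following.

1. We construct one problem for each $M$ on which every schedule with $N$ loads has error at least $c\,\varepsilon(N,M)$, with $\varepsilon$ given in (3.1). Constant variance inflation does not help. If the schedule is chosen before the data, two unknowns and three particles suffice for the same bound in expectation.
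2. We give a schedule with expected error at most $C\varepsilon(N,M)$ when the subset Hessians are comparable. The constant does not depend on the dimension.
3. We show that no learning rate takes the Markov index process beyond the Monte Carlo rate on our example.

Section 2 fixes the setting. Section 3 states the main result and the schedule, Section 4 contains the analysis, and Section 5 concludes. The technical proofs are in the appendices.

## 2 Problem setting and mathematical background

Let $X=\mathbb R^d$, $M\ge2$ and $I=\{1,\dots,M\}$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ are absolute.

Data subset $i\in I$ has the regularised potential
$$\Phi_i(\theta)=\tfrac12\|A_i\theta-y_i\|^2+\tfrac1{2M}\langle\theta,\Gamma_0^{-1}\theta\rangle ,$$
where $\Gamma_0$ is symmetric positive definite. Let $\theta^*$ minimise $\sum_i\Phi_i$, and put
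$$H_i=\nabla^2\Phi_i,\qquad \bar H=\frac1M\sum_iH_i,\qquad \xi_i=\nabla\Phi_i(\theta^*).$$
Then $\sum_i\xi_i=0$.

### 2.1 Ensemble Kalman inversion with single subsampling

Given a piecewise constant index path $\boldsymbol i(t)$, the particles solve
$$\frac{\mathrm d\theta^{(j)}}{\mathrm dt}=-(\widehat C_t+\alpha C_{\rm vi})\,\nabla\Phi_{\boldsymbol i(t)}(\theta^{(j)}).\tag{2.1}$$
Here $\widehat C_t$ is the empirical covariance, $C_{\rm vi}$ is symmetric positive definite, and $\alpha\ge0$ is the level of variance inflation. The cases $\alpha>0$ and $\alpha=0$ are the two single subsampling schemes analysed in [9, Section 4].

We assume that $\widehat C_0$ is positive definite. For $\alpha=0$ this just means working in the affine hull of the initial ensemble, which the particles never leave.

We abbreviate $H=H_{\boldsymbol i(t)}$ and $\xi=\xi_{\boldsymbol i(t)}$. Let $\bar\theta$ be the ensemble mean, $x=\bar\theta-\theta^*$ and $G=\widehat C+\alpha C_{\rm vi}$. Then
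$$\dot x=-G(Hx+\xi),\qquad \frac{\mathrm d\widehat C}{\mathrm dt}=-GH\widehat C-\widehat CHG.\tag{2.2}$$
Solutions are global, because each particle decreases the active potential between switches. The covariance stays positive definite, because all centred particles solve the same linear equation.

The system (2.1) is equivariant under affine changes of variables, with $C_{\rm vi}$ transformed as a covariance. We measure the error by the invariant quantity $\|\bar H^{1/2}(\theta-\theta^*)\|$. We may therefore *normalise* the problem so that
$$\theta^*=0,\qquad \bar H=\mathrm{Id}.$$
The matrices $\Delta_i=H_i-\mathrm{Id}$ then satisfy $\sum_i\Delta_i=0$.

**Assumption 2.1.** The problem is normalised, and there are $\kappa\ge1$ and $\sigma>0$ such that $\kappa^{-1}\mathrm{Id}\preceq H_i\preceq\kappa\,\mathrm{Id}$ and $\|\xi_i\|\le\sigma$ for all $i\in I$.

The constant $\kappa$ compares each subset with the average of all subsets. It does not restrict the condition number of the original full problem.

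## 3 Subsampling with a budget of data loads

### 3.1 A general framework and result

**Definition 3.1.** A *schedule with at most $N$ loads* is a final time $T>0$ and a path $\boldsymbol i:[0,T)\to I$ that is constant on each of at most $N$ intervals partitioning $[0,T)$. We call these intervals *pieces*.

The flow is solved exactly on each piece. Define
$$\varepsilon(N,M)=\begin{cases}\sqrt{\dfrac1N-\dfrac1M}+\dfrac{\log(2N)}N,&1\le N\le M,\\[3mm] \dfrac M{N^2}\,\log\dfrac{2N}{N-M+1},&N\ge M.\end{cases}\tag{3.1}$$
The two expressions agree at $N=M$. The main regimes are as follows.

| Loads | $N\le M/2$ | $N=M$ | $N=2M$ | $N\ge2M$ |
|---|---|---|---|---|
| Order of $\varepsilon$ | $N^{-1/2}$ | $(\log M)/M$ | $1/M$ | $M/N^2$ |

Let $\mathcal P_M$ be the class of problems and initial ensembles, in any dimension, that satisfy Assumption 2.1 with $\kappa=2$ and $\sigma=1$, and have $\widehat C_0\succeq\mathrm{Id}$ and $\|\bar\theta(0)\|\le1$. We take $C_{\rm vi}=\mathrm{Id}$. Remark 4.6 treats other choices.

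**Theorem 3.2 (Optimal error of single subsampling).** *For all $M\ge2$ and $N\ge1$,*
$$\varepsilon(N,M)\lesssim\sup_{\mathcal P_M}\ \inf\ \mathbb E\|\bar\theta(T)-\theta^*\|\le\inf\ \sup_{\mathcal P_M}\ \mathbb E\|\bar\theta(T)-\theta^*\|\lesssim\varepsilon(N,M),$$
*where the infima run over all constants $\alpha\ge0$ and all random schedules with at most $N$ loads.*

**Proof.** The first inequality follows from Theorem 4.4(i). The last follows from Theorem 4.8 with $\tau=1$. $\square$

Thus, in the worst case, knowing the problem and its solution in advance gains only a constant factor. A tolerance $\epsilon$ well below $1/M$ costs of order $\sqrt{M/\epsilon}$ loads.

### 3.2 A graded schedule

Fix a time unit $\tau>0$ and introduce the clock $r$ by $t=\tau r^2/2$. Given a permutation $\pi$ of $I$, to *visit slot $k$ for length $h$* means to use subset $\pi(k)$ while $r$ increases by $h$.

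**Algorithm 1 (Graded schedule).** Input: $N$, $M$, $\tau$.

1. Draw a uniformly random permutation $\pi$ of $I$.
2. If $N\le M$, visit slots $1,\dots,N$ for length $1$ each, and stop.
3. Put $m=\min\{N-M+1,M\}$. Visit slots $k=1,\dots,M$ for length $\min\{k,m\}$. Then visit slots $k=1,\dots,m-1$ for length $m-k$. If $N<4M$, stop.
4. Repeat the visits of step 3 in reverse order. Steps 3 and 4 together form *epoch $1$*.
5. Put $K=\lfloor N/(2M)\rfloor-1$. For $s=2,\dots,K$, visit slots $1,\dots,M,M,\dots,1$ for length $Ms^2$ each. This is *epoch $s$*.

Step 3 uses $M+m-1\le N$ loads. If $N\ge4M$, the whole schedule uses at most $2M(K+1)\le N$ loads.

To first order, EKI weights each subset by the total $r$-length of its visits, and step 3 makes these weights equal. Its early visits are short because the covariance then reflects only a few subsets. The symmetry of the later epochs cancels the leading interaction between the $\Delta_i$ and the $\xi_i$.

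## 4 Analysis of single subsampling in the linear setting

### 4.1 Lower bounds with and without variance inflation

Throughout this subsection, $\delta=10^{-3}$ and $C_{\rm vi}=\mathrm{Id}$.

**Definition 4.1.** Let $\nu\in X$ be a unit vector. Let $\xi_1,\dots,\xi_M$ be orthogonal to $\nu$, with $\|\xi_i\|\le1$ and $\sum_i\xi_i=0$. The associated *test problem* is
$$\nabla\Phi_i(\theta)=H_i\theta+\xi_i,\qquad H_i=\mathrm{Id}+\delta(\nu\xi_i^\top+\xi_i\nu^\top),\qquad \bar\theta(0)=\nu,\qquad\widehat C_0=\mathrm{Id}.$$
The *simplex problem* is the test problem with $d=M$, $\nu=\mathbf 1/\sqrt M$ and $\xi_i=\mathbf e_i-\mathbf 1/M$. Here $\mathbf e_i$ are the coordinate vectors and $\mathbf 1=\sum_i\mathbf e_i$.

Every test problem belongs to $\mathcal P_M$. It has the form of Section 2 with $\Gamma_0=\mathrm{Id}$, $A_i=(H_i-M^{-1}\mathrm{Id})^{1/2}$ and $y_i=-A_i^{-1}\xi_i$. The initial moments are realised by $d+1$ particles forming a regular simplex.

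The minimiser of $\Phi_i$ has $\nu$-component $\delta\|\xi_i\|^2/(1-\delta^2\|\xi_i\|^2)$. All subset minimisers therefore lie on the same side of a hyperplane through $\theta^*$. The next proposition shows that switching cannot cancel the resulting drift.

Let $p$ solve $\dot p=2(1-\alpha p)$ with $p(0)=1/(1+\alpha)$, and define the clock
$$u(t)=\int_0^t\frac{\mathrm ds}{p(s)},\qquad U=u(T).\tag{4.1}$$
It is an increasing bijection of $[0,\infty)$ that depends only on $\alpha$. Reading the schedule in this clock, put
$$\omega_i(u)=\int_0^ue^{v-u}\,\mathbf 1[\boldsymbol i(v)=i]\,\mathrm dv,\qquad \ell(u)=\sum_i\omega_i(u)\xi_i .$$

**Proposition 4.2 (Past imbalance persists).** *For every test problem, every $\alpha\ge0$ and every schedule,*
$$\|\bar\theta(T)-\theta^*\|\gtrsim e^{-U}+\|\ell(U)\|+\int_0^Ue^{u-U}\|\ell(u)\|^2\,\mathrm du .$$

**Proof.** See Appendix A.1. $\square$

It remains to see how well $N$ pieces can balance the weights. Let $\bar\omega=M^{-1}\sum_i\omega_i=(1-e^{-u})/M$ and $\Lambda=\big(\sum_i(\omega_i-\bar\omega)^2\big)^{1/2}$.

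**Lemma 4.3.** *Every path on $[0,U)$ with at most $N$ pieces satisfies*
$$\mathcal Q:=e^{-U}+\Lambda(U)+\int_0^Ue^{u-U}\Lambda(u)^2\,\mathrm du\gtrsim\varepsilon(N,M).$$

**Proof.** See Appendix A.2. $\square$

**Theorem 4.4 (Lower bound for all schedules).** *Let $M\ge2$, $N\ge1$ and $\alpha\ge0$.*

*(i) On the simplex problem, every schedule with at most $N$ loads has $\|\bar\theta(T)-\theta^*\|\gtrsim\varepsilon(N,M)$.*

*(ii) For every random schedule with at most $N$ loads whose law does not depend on the problem, there is a test problem with $d=2$ and three particles on which $\mathbb E\|\bar\theta(T)-\theta^*\|\gtrsim\varepsilon(N,M)$.*

**Proof.** (i) On the simplex problem, $\ell=\omega-\bar\omega\mathbf 1$, so $\|\ell\|=\Lambda$. Apply Proposition 4.2 and Lemma 4.3.

(ii) Let $s_1,\dots,s_M$ be independent uniform signs, independent of the schedule, and let $\bar s$ be their average. Take $\nu=\mathbf e_1$ and $\xi_i=\frac12(s_i-\bar s)\mathbf e_2$. Then
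$$\ell=\tfrac12\sum_i(\omega_i-\bar\omega)s_i\,\mathbf e_2 .$$
For a fixed schedule, $\mathbb E\|\ell\|^2=\Lambda^2/4$ and $\mathbb E\|\ell\|^4\le3(\Lambda^2/4)^2$. Hölder's inequality gives $\mathbb E\|\ell\|\ge\Lambda/(2\sqrt3)$.

By Proposition 4.2 and Lemma 4.3, the error averaged over the signs is $\gtrsim\varepsilon(N,M)$. Now average over the schedule and choose a sign vector with the largest expected error. $\square$

The index process of [9] starts from the uniform distribution. At rate $1/\eta(t)$ it jumps to a uniformly chosen different index, where the learning rate $\eta$ is positive and continuous. Its expected number of loads is $\bar N=1+\int_0^T\eta(t)^{-1}\mathrm dt$.

**Proposition 4.5 (Markov switching).** *On the simplex problem, for every $\eta$, $T$ and $\alpha\ge0$, this index process gives $\mathbb E\|\bar\theta(T)-\theta^*\|^2\gtrsim1/\bar N$.*

**Proof.** For $s\le t$,
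$$\mathbb E\langle\xi_{\boldsymbol i(s)},\xi_{\boldsymbol i(t)}\rangle=\mathbb P(\boldsymbol i(s)=\boldsymbol i(t))-\frac1M=\Big(1-\frac1M\Big)\exp\Big(-\frac M{M-1}\int_s^t\eta^{-1}\Big).$$
Cut $[0,T]$ into at most $\bar N$ intervals with $\int\eta^{-1}\le1$ on each. The correlation is always nonnegative, and it is at least $e^{-2}/2$ within one interval.

The masses of these intervals under $e^{u-U}\mathrm du$ sum to $1-e^{-U}$. Cauchy–Schwarz therefore gives $\mathbb E\|\ell(U)\|^2\gtrsim(1-e^{-U})^2/\bar N$. Proposition 4.2 completes the proof. $\square$

**Remark 4.6 (Scope of the lower bound).**

(a) For any other $C_{\rm vi}$, the substitution $\theta=C_{\rm vi}^{1/2}\theta'$ turns a test problem into a problem with the same lower bounds for the invariant error.

(b) Fix a schedule in the clock $u$ and let $\alpha\to\infty$. By (A.2) and (A.3) below, the mean converges to the solution of $x'=-\nabla\Phi_{\boldsymbol i}(x)$. The constants do not depend on $\alpha$, so Theorem 4.4 also holds for the switched gradient flow of [11].

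(c) The barrier beyond one pass belongs to the dynamics (2.1), and other algorithms can avoid it. The square-root filter [3] uses the drift $-\frac12\widehat C(\nabla\Phi_{\boldsymbol i}(\theta^{(j)})+\nabla\Phi_{\boldsymbol i}(\bar\theta))$, for which $\frac{\mathrm d}{\mathrm dt}(\widehat C^{-1}x)=-\xi$. Like recursive least squares, it solves a linear problem to any accuracy in one pass with long, equal dwell times.

### 4.2 Upper bound without variance inflation

Let Assumption 2.1 hold, let $\alpha=0$, and run Algorithm 1 with $\tau\ge\|\widehat C_0^{-1}\|$. In the original coordinates this condition reads $\tau\bar H\succeq\widehat C_0^{-1}$. Since $\bar H\succeq\Gamma_0^{-1}/M$, it can be ensured without looking at the data.

Let $\theta(r)$ be a particle or the ensemble mean, read in the clock $r$, and put $P=(\tau\widehat C)^{-1}$. By (2.2), $\frac{\mathrm d}{\mathrm dt}\widehat C^{-1}=2H$. With primes denoting $\mathrm d/\mathrm dr$, this gives
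$$P\theta'=-r(H\theta+\xi),\qquad P(r)=P(0)+r^2(\mathrm{Id}+B(r)),\qquad B(r)=\frac2{r^2}\int_0^rv\,\Delta(v)\,\mathrm dv .\tag{4.2}$$
Here $P(0)\preceq\mathrm{Id}$ and $P(r)\succeq\kappa^{-1}r^2\mathrm{Id}$. We compare $\theta$ with a running average:
$$x_1(r)=-\frac1r\int_0^r\xi(v)\,\mathrm dv,\qquad \mathcal E(r)=\mathbb E\big\|P(r)^{1/2}(\theta(r)-x_1(r))\big\| .$$

Call an interval $[a,b]$ with $a\ge1$ an *$(n,h)$-block* if the following holds for some $a_0\le a$ that is $0$ or the end of an epoch: on $[a_0,b]$ only slots $1,\dots,n$ are visited, each for total length at most $h$. The *cost* of the block is $nh^2b/a^2$. If the block is exactly an epoch $s\ge2$, we take $a_0=a$ and assign it the smaller cost $nh^2(b-a)/a^2$.

**Lemma 4.7.** *We have $\mathcal E(1)\lesssim\|\theta(0)\|+\kappa^{3/2}\sigma$. On every block,*
$$\mathcal E(b)-\mathcal E(a)\lesssim\kappa^{5/2}\sigma\Big(\frac1a-\frac1b+\mathrm{cost}\Big).$$

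**Proof.** See Appendix B. $\square$

**Theorem 4.8 (Graded schedule without variance inflation).** *Let Assumption 2.1 hold, let $\alpha=0$ and let $\tau\ge\|\widehat C_0^{-1}\|$. At the final time $T$ of Algorithm 1, each particle and the ensemble mean satisfy*
$$\mathbb E\|\theta(T)-\theta^*\|\lesssim\kappa^3\big(\sigma+\|\theta(0)-\theta^*\|\big)\,\varepsilon(N,M).$$

**Proof.** Let $R$ be the final value of $r$. If $[1,R]$ is partitioned into blocks of total cost $\mathcal C$, Lemma 4.7 gives
$$\mathbb E\|\theta(R)\|\le\mathbb E\|x_1(R)\|+\frac{\sqrt\kappa}R\,\mathcal E(R)\lesssim\mathbb E\|x_1(R)\|+\kappa^3(\sigma+\|\theta(0)\|)\,\frac{1+\mathcal C}R .\tag{4.3}$$

*1. The first sweep.* Put $n_*=\min\{N,M\}$, and set $m=1$ if $N\le M$. For $k\le n_*$, the $k$-th visit ends at $r_k=\sum_{l\le k}\min\{l,m\}$, and
$$\tfrac12k\min\{k,m\}\le r_k\le k\min\{k,m\}.$$
For each power of two $k<n_*$, let $k'=\min\{2k,n_*\}$. Then $[r_k,r_{k'}]$ is a $(k',\min\{k',m\})$-block of cost $O(\min\{k,m\})$. These costs sum to $O(m\log(2n_*/m))$.

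*2. The remaining visits.* What is left of step 3, together with step 4 if it is executed, is one $(M,2m)$-block. It has $a\ge mM/2$ and $b\le2mM$, so its cost is $O(m)$.

Epoch $s\ge2$ has $n=M$, $h=2Ms^2$, $b-a=2M^2s^2$ and $a=2M^2\sum_{j<s}j^2\gtrsim M^2s^3$. Its cost is $O(M)$.

*3. Conclusion.* If $N\le M$, then $R=N$ and $\mathcal C\lesssim\log(2N)$. The variance formula for sampling without replacement gives
$$\mathbb E\|x_1(R)\|^2\le\frac{M-N}{N(M-1)}\,\sigma^2\le2\sigma^2\Big(\frac1N-\frac1M\Big).$$

If $N>M$, all slots have the same total length, so $x_1(R)=0$. For $M<N<4M$ we have $R=mM$, and
$$\frac{1+\mathcal C}R\lesssim\frac{\log(2M/m)}M\lesssim\varepsilon(N,M).$$
For $N\ge4M$ we have $m=M$, $\mathcal C\lesssim MK$, $R\gtrsim M^2K^3$ and $K\ge N/(6M)$. Hence $(1+\mathcal C)/R\lesssim M/N^2\lesssim\varepsilon(N,M)$.

In each case (4.3) gives the claim. $\square$

## 5 Conclusions

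For linear problems with comparable subset Hessians, we have determined up to constants how much single subsampling can gain from a better index process. Markov switching is limited to the Monte Carlo rate. One shuffled pass with suitable dwell times reaches error $(\log M)/M$, and $N\ge2M$ loads reach $M/N^2$. In the worst case, no schedule and no constant variance inflation does better.

We have counted data loads and not the work of integrating the flow between them. We have not optimised the dependence on $\kappa$. Time-dependent inflation and the batch subsampling scheme of [9] give the schedule additional control over the preconditioner, and our lower bound does not cover them.

## Appendix A: Proofs for the lower bound

### A.1 Proof of Proposition 4.2

In this proof, primes denote $\mathrm d/\mathrm du$. For a test problem, $\|\Delta\|\le\delta$.

*1. Equations in the clock $u$.* By (2.2),
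$$\frac{\mathrm d}{\mathrm dt}G^{-1}=2H-\alpha(HG^{-1}+G^{-1}H).$$
Define the symmetric matrix $D$ by $G^{-1}=p(\mathrm{Id}+D)$, and put $\rho=1-\alpha p=e^{-2\alpha t}/(1+\alpha)\in(0,1]$. Then $D(0)=0$, $x(0)=\nu$, and
$$\rho'=-2\rho(1-\rho),\qquad D'=-2D+2\rho\Delta-(1-\rho)(\Delta D+D\Delta),\tag{A.1}$$
$$x'=-x-\xi-\Delta x-Dx'.\tag{A.2}$$

Variation of constants in (A.1) gives $\sup\|D\|\le\delta\rho(0)+\delta\sup\|D\|$ on $[0,U]$, so $\|D\|\le2\delta\rho(0)$. While $\|x\|\le2$, equation (A.2) gives $\|x'\|\le(3+2\delta)/(1-2\delta)\le4$. At $\|x\|=2$ it gives $\langle x,x'\rangle\le-2+20\delta<0$. Hence, at all times,
$$\|D\|\le\frac{2\delta}{1+\alpha},\qquad\|x\|\le2,\qquad\|x'\|\le4.\tag{A.3}$$
Substituting (A.2) into itself yields
$$x'=-x-\xi-\Delta x+D\xi+Dx+D\Delta x+D^2x'.\tag{A.4}$$

*2. A one-sided estimate.* Put
$$a=\langle\nu,x\rangle,\qquad F=\frac{\|D\|_F}\delta,\qquad S=\frac{\|x\|^2+a^2}2,\qquad Q=\frac{\delta F^2}{8\rho},\qquad L=a-\delta S-Q .$$
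The two quadratic corrections in $L$ are chosen to cancel the terms of $a'$ whose sign the schedule can choose.

Since $\langle\nu,\xi\rangle=0$ and $\langle\nu,\Delta x\rangle=\delta\langle\xi,x\rangle$, equation (A.4) gives
$$a'+a\ge-\delta\langle\xi,x\rangle+\langle\nu,D\xi\rangle+\langle\nu,Dx\rangle-\delta^2(F\|x\|+4F^2).$$
From $S'=\langle x+a\nu,x'\rangle$ and (A.2),
$$-\delta(S'+S)\ge\delta S+\delta\langle\xi,x\rangle-\delta^2(2\|x\|^2+8F\|x\|).$$
From (A.1) and $\operatorname{tr}(D\Delta)=2\delta\langle\nu,D\xi\rangle$,
$$Q'=-(2+2\rho)Q+\langle\nu,D\xi\rangle-\frac{1-\rho}{2\delta\rho}\operatorname{tr}(D^2\Delta).$$
As $|\operatorname{tr}(D^2\Delta)|\le\delta\|D\|_F^2$, it follows that
$$-(Q'+Q)\ge(1+2\rho-4\delta)Q-\langle\nu,D\xi\rangle .$$

When we add the three inequalities, the terms containing $\xi$ cancel:
$$L'+L\ge\delta S+\langle\nu,Dx\rangle+(1+2\rho-4\delta)Q-\delta^2(2\|x\|^2+9F\|x\|+4F^2).$$
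The matrix $\frac12(\nu x^\top+x\nu^\top)$ has squared Frobenius norm $S$. Therefore
$$|\langle\nu,Dx\rangle|\le\delta F\sqrt S\le\delta\big(\tfrac45S+\tfrac5{16}F^2\big).$$
We also have $2\rho Q=\delta F^2/4$, $\delta F^2\le8Q$ and $\|x\|^2\le2S$. Using $2F\|x\|\le F^2+\|x\|^2$, we obtain
$$L'+L\ge\big(\tfrac15-13\delta\big)\delta S+\big(\tfrac12-72\delta\big)Q\ge\tfrac16(\delta S+Q).$$

Put $q=\|x\|^2+\|D\|_F^2/\rho$. Since $\delta$ is an absolute constant, $q\lesssim\delta S+Q$. We integrate the last inequality, using $L(0)=1-\delta$ and $L(U)\le\|x(U)\|$, and find
$$e^{-U}+\int_0^Ue^{u-U}q(u)\,\mathrm du\lesssim\|x(U)\|.\tag{A.5}$$

*3. The integral of $\|\ell\|^2$.* Let $\Pi=\mathrm{Id}-\nu\nu^\top$ and $w=\Pi x$. Both $\|x\|$ and $\|D\|$ are at most $\sqrt q$, so (A.2) gives
$$a'=-a+O(\sqrt q),\qquad w'=-w-\xi+O(\sqrt q).\tag{A.6}$$
Moreover, $\ell'=-\ell+\xi$ and $w(0)=\ell(0)=0$. Hence
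$$e^{u/2}\|w(u)+\ell(u)\|\lesssim\int_0^ue^{-(u-v)/2}\,e^{v/2}\sqrt{q(v)}\,\mathrm dv .$$
Young's convolution inequality and $\|w\|^2\le q$ yield
$$\int_0^Ue^{u-U}\|\ell\|^2\,\mathrm du\lesssim\int_0^Ue^{u-U}q\,\mathrm du .\tag{A.7}$$

*4. The endpoint $\ell(U)$.* Put $D_\perp=\Pi D\Pi$. By (A.4) and (A.6),
$$w'=-w-\xi-\delta a\xi+D_\perp\xi+O(q),\qquad (aw)'=-a\xi+O(q).$$
Thus $z=w-\delta aw+\ell$ satisfies
$$z'=-z+D_\perp\xi+O(q),\qquad z(0)=0.\tag{A.8}$$

To bound $D_\perp$, let $\gamma=\Pi D\nu$ and $\beta=(1-\rho)/(2\rho)$. Equation (A.1) gives
$$D_\perp'=-2D_\perp-(1-\rho)\delta(\xi\gamma^\top+\gamma\xi^\top),\qquad\gamma'=2\rho\delta\xi+O(\|D\|),\qquad\beta'=2\beta .$$
Since $\beta\|D\|^2\le q$, the matrix $Y=D_\perp+\beta\gamma\gamma^\top$ satisfies $Y'=-2Y+O(q)$, with $Y(0)=0$. Variation of constants and Fubini's theorem give $\int_0^Ue^u\|Y\|\lesssim\int_0^Ue^uq$.

As $\|D_\perp\|\le\|Y\|+q$, equations (A.8) and (A.5) imply $\|z(U)\|\lesssim\|x(U)\|$. Consequently,
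$$\|\ell(U)\|\le\|z(U)\|+(1+2\delta)\|x(U)\|\lesssim\|x(U)\|.$$
Together with (A.5) and (A.7), this proves the proposition. $\square$

### A.2 Proof of Lemma 4.3

Since $\varepsilon(N,M)\le2$ and $\mathcal Q\ge e^{-U}$, we may assume $U\ge1$.

*1. One unit of time.* We claim that if a unit interval $J\subset[0,U]$ overlaps at most $n$ pieces, then
$$\int_J\Lambda^2\gtrsim\frac{\min\{n,M\}}{n^2}.\tag{A.9}$$
The right-hand side decreases in $n$, so we may take $n$ to be an integer. Let $k=\min\{n,\lfloor M/2\rfloor\}$. Cut $J$ into at most $2n/k$ windows, each overlapping at most $k$ pieces.

Consider a window $[v,v+h]$. Choose a set $I'$ of exactly $k$ indices containing those used in it, and put $g=k^{-1/2}\sum_{i\in I'}(\omega_i-\bar\omega)$. Then $|g|\le\Lambda$, and on the window
$$g'+g=k^{-1/2}\Big(1-\frac kM\Big)\ge\frac1{2\sqrt k}.$$
So $e^{u-v}g(u)$ increases with slope at least $1/(2\sqrt k)$. The integral of its square over the window is therefore at least $h^3/(48k)$. Since $h\le1$, we get $\int_v^{v+h}\Lambda^2\gtrsim h^3/k$.

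The window lengths sum to $1$, so their cubes sum to at least $(k/2n)^2$. This gives $\int_J\Lambda^2\gtrsim k/n^2$, which is (A.9). Taking $J=[U-1,U]$, we obtain
$$\mathcal Q\gtrsim\frac{\min\{N,M\}}{N^2}.\tag{A.10}$$

*2. Unvisited subsets.* If $N\le M$, at most $N$ of the weights $\omega_i(U)$ are nonzero. By Cauchy–Schwarz,
$$\Lambda(U)^2\ge(1-e^{-U})^2\Big(\frac1N-\frac1M\Big).\tag{A.11}$$

*3. The logarithm.* Put $m=\max\{1,N-M+1\}$ and $\lambda=\log(2M/m)$. We show that
$$\mathcal Q\gtrsim\lambda/M\qquad\text{if }\lambda\ge8.\tag{A.12}$$
We may assume $\mathcal Q\le\lambda/M$. Then $U\ge\log(M/\lambda)\ge\lambda-\log(2\lambda)\ge\lambda/2+1$, and $\bar\omega(U)\ge1/(2M)$.

Call an index *light* if $\omega_i(U)<1/(4M)$. Since $\Lambda(U)\le\lambda/M$, the number $n_0$ of light indices is at most $16\lambda^2$.

Call a piece *regular* if its index is not light and occurs in no other piece. Suppose there are $N'\le N$ pieces, of which $n_1$ are regular. Every other index that is not light occurs at least twice, so $N'\ge n_1+2(M-n_0-n_1)$. The number of irregular pieces is therefore
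$$N'-n_1\le2(N-M+n_0)\le2m+32\lambda^2 .$$

Each regular piece has mass at least $1/(4M)$ under $e^{u-U}\mathrm du$. At most $4Me^{-j}$ of them can lie in $[0,U-j]$. For an integer $0\le j\le\lambda/2$, the interval $J_j=[U-j-1,U-j]$ thus overlaps at most
$$4Me^{-j}+2m+32\lambda^2+1\lesssim Me^{-j}$$
pieces. The last inequality holds because $Me^{-j}\ge\frac m2e^{\lambda/2}$.

By (A.9), $\int_{J_j}\Lambda^2\gtrsim e^j/M$. Each $J_j$ therefore contributes $\gtrsim1/M$ to $\mathcal Q$, and summing over $j$ proves (A.12).

*4. Conclusion.* Let $N\ge M$. Then $\log\frac{2N}{N-M+1}\le\log(e^\lambda+2)$. The lemma follows from (A.10) if $\lambda<8$, and from (A.12) otherwise.

Let $N<M$. Then (A.11) accounts for the square root in (3.1). If $N\le M/2$, that term dominates $\log(2N)/N$ up to a constant. If $N>M/2$, then $\log(2N)/N\le2\lambda/M$, and we again use (A.10) or (A.12). $\square$

## Appendix B: Proofs for the upper bound

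We first record a standard second moment computation for permutation statistics, in the form we need.

**Lemma B.1.** *Let $f:I^3\to\mathbb R^d$ satisfy $\|f\|\le1$ and $\sum_if(i,i',i'')=\sum_{i'}f(i,i',i'')=0$ for all values of the remaining arguments. Let $n\le M$, $|c_{kl}|\le1$ and $j\in I$. For a uniformly random permutation $\pi$,*
$$\mathbb E\Big\|\sum_{k,l\le n}c_{kl}\,f(\pi(k),\pi(l),\pi(j))\Big\|\le14n .$$

**Proof.** First replace $\pi(j)$ by a fixed index $i''$, which we omit from the notation. Put $Z_{kl}=f(\pi(k),\pi(l))$, $Z(\pi)=\sum c_{kl}Z_{kl}$ and $\Sigma=\sum_if(i,i)$.

The diagonal terms of $Z$ have total norm at most $n$. For $k\ne l$ and $k'\ne l'$, we bound $|\mathbb E\langle Z_{kl},Z_{k'l'}\rangle|$ according to the number of common positions.

* *Two common positions.* There are at most $2n^2$ such terms, each at most $1$.
* *One common position.* There are $4n(n-1)(n-2)$ such terms. Given $\pi(k)$ and $\pi(l)$, one argument of $Z_{k'l'}$ is uniform on $M-2$ values. By the zero sums, its conditional mean has norm at most $2/(M-2)$. These terms total at most $8n^2$.
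* *No common position.* There are $n(n-1)(n-2)(n-3)$ such terms. Let $A=\{\pi(k),\pi(l)\}$. Given $\pi(k)$ and $\pi(l)$, the conditional mean of $Z_{k'l'}$ is
$$\frac{-\Sigma+\sum_{i,i'\in A}f(i,i')+\sum_{i\in A}f(i,i)}{(M-2)(M-3)} .$$
Also $\mathbb EZ_{kl}=-\Sigma/(M(M-1))$ and $\|\Sigma\|\le M$. Each term is therefore at most $(2+6)/((M-2)(M-3))$, and these terms total at most $8n^2$.

Hence $\mathbb E\|Z\|\le(1+\sqrt{18})n\le6n$.

Exchanging the values $\pi(j)$ and $i''$ turns $\pi$ into a uniform permutation conditioned on $\pi(j)=i''$. This changes at most $4n$ summands of $Z$, each by at most $2$. Thus $\mathbb E[\|Z\|\mid\pi(j)=i'']\le14n$, and averaging over $i''$ proves the lemma. $\square$

**Proof of Lemma 4.7.** Primes denote $\mathrm d/\mathrm dr$. Note that $\|\Delta\|,\|B\|\le\kappa$ and $\|x_1\|\le\sigma$.

*1. Stability.* For a Lipschitz curve $\phi$, define the residual $\mathcal R[\phi]=r^{-1}P\phi'+H\phi+\xi$. Let $y=\theta-\phi$. By (4.2) and $P'=2rH$,
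$$\langle y,Py\rangle'=-2r\langle y,\mathcal R[\phi]\rangle .$$
Since $r\|y\|\le\sqrt\kappa\,\|P^{1/2}y\|$, it follows that
$$\|P(b)^{1/2}y(b)\|\le\|P(a)^{1/2}y(a)\|+\sqrt\kappa\int_a^b\|\mathcal R[\phi]\|\,\mathrm dr .\tag{B.1}$$

*2. Two approximations.* From $rx_1'=-x_1-\xi$ we get
$$\mathcal R[x_1]=r^{-1}P(0)x_1'-\psi,\qquad\psi=B(x_1+\xi)-\Delta x_1,\qquad\|\psi\|\le3\kappa\sigma .$$
On $[0,1]$ the curve $x_1$ is constant. So (B.1) gives $\mathcal E(1)\le\|\theta(0)\|+\sigma+3\kappa^{3/2}\sigma$.

On a block $[a,b]$, put $z(r)=\int_a^r\psi$ and $x_2=z/r$. Then $x_2(a)=0$, $\|x_2\|\le3\kappa\sigma$ and $rx_2'=\psi-x_2$. Hence
$$\mathcal R[x_1+x_2]=r^{-1}P(0)(x_1+x_2)'+B\psi+(\Delta-B)x_2 .$$
The first term has norm at most $8\kappa\sigma/r^2$. Moreover $P(b)\preceq2\kappa b^2\mathrm{Id}$, because $b\ge1$. Applying (B.1) with $\phi=x_1+x_2$ gives
$$\mathcal E(b)-\mathcal E(a)\lesssim\kappa^{3/2}\sigma\Big(\frac1a-\frac1b\Big)+\sqrt\kappa\,\mathbb E\|z(b)\|+\sqrt\kappa\int_a^b\Big(\mathbb E\|B\psi\|+\frac\kappa a\,\mathbb E\|z\|\Big)\mathrm dr .\tag{B.2}$$

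*3. Averaging over the permutation.* Let $\chi_k(r)$ indicate that slot $k$ is active. These functions are deterministic. Within an epoch, each $\chi_k$ is symmetric about the midpoint and all have the same integral. The integrals $\int v\chi_k(v)\,\mathrm dv$ over the epoch therefore agree as well.

Since $\sum_i\xi_i=0$ and $\sum_i\Delta_i=0$, it follows that $\int_0^{a_0}\xi=0$ and $\int_0^{a_0}v\Delta=0$. On the block we thus have
$$x_1=-\sum_{l\le n}\frac{w_l}r\,\xi_{\pi(l)},\qquad B=\sum_{k\le n}\beta_k\Delta_{\pi(k)},$$
with deterministic coefficients
$$w_l(r)=\int_{a_0}^r\chi_l\in[0,h],\qquad\beta_k(r)=\frac2{r^2}\int_{a_0}^rv\chi_k(v)\,\mathrm dv\in[0,2h/r].$$
Consequently $\psi=\sum_{k,l\le n}\psi_{kl}\,\Delta_{\pi(k)}\xi_{\pi(l)}$, where
$$\psi_{kl}=\beta_k\chi_l+\frac{\chi_kw_l}r-\frac{\beta_kw_l}r,\qquad\int_a^b|\psi_{kl}|\le\frac{5h^2}a .$$
Lemma B.1 gives
$$\mathbb E\|z(r)\|\lesssim\kappa\sigma\,\frac{nh^2}a\qquad(a\le r\le b).\tag{B.3}$$

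Next fix $r$, let $j$ be the slot active at $r$, and write
$$B\psi=B(Bx_1)+B^2\xi_{\pi(j)}-B\Delta_{\pi(j)}x_1 .$$
In the first term we bound the outer factor $B$ by $\kappa$. We then apply Lemma B.1 to the three terms, with $f(i,i',i'')$ proportional to $\Delta_i\xi_{i'}$, $\Delta_i\Delta_{i'}\xi_{i''}$ and $\Delta_i\Delta_{i''}\xi_{i'}$ respectively. All coefficients are at most $4h^2/a^2$ in absolute value, so
$$\mathbb E\|B\psi\|\lesssim\kappa^2\sigma\,\frac{nh^2}{a^2}.\tag{B.4}$$

By (B.3) and (B.4), the integral term in (B.2) is $O(\kappa^{5/2}\sigma nh^2(b-a)/a^2)$. Adding (B.3) at $r=b$ proves the lemma for a general block.

*4. Cancellation over an epoch.* Let $[a,b]$ be an epoch $s\ge2$, with $a_0=a$. Only the bound on $z(b)$ needs improving. Put $\psi^0_{kl}=(2w_k\chi_l+\chi_kw_l)/a$. On the epoch,
$$\Big|\beta_k-\frac{2w_k}a\Big|\le\frac{4h(b-a)}{a^2},\qquad\Big|\frac{w_l}r-\frac{w_l}a\Big|\le\frac{h(b-a)}{a^2},\qquad\frac{\beta_kw_l}r\le\frac{2h^2}{a^2}.$$
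Hence $\int_a^b|\psi_{kl}-\psi_{kl}^0|\le7h^2(b-a)/a^2$.

The coefficients $\psi^0_{kl}$ contribute to $z(b)$ the vector
$$\frac1a\int_a^b(2V\xi+\Delta W)\,\mathrm dr,\qquad V(r)=\int_a^r\Delta,\qquad W(r)=\int_a^r\xi .$$
The functions $\Delta$ and $\xi$ are even about the midpoint of the epoch and have integral zero. So $V$ and $W$ are odd about the midpoint, and this vector vanishes for every $\pi$.

Applying Lemma B.1 to the remaining coefficients gives $\mathbb E\|z(b)\|\lesssim\kappa\sigma nh^2(b-a)/a^2$. Inserting this into (B.2) completes the proof. $\square$
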